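# Sharp Lower Bounds on the Value-at-Risk of Sums of Independent Inverted-Subadditive Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value-at-Risk (VaR) is superadditive for iid risks in the class $\mathcal H^*$ of nonnegative infinite-mean distributions for which $\overline F(1/x)$ is subadditive. For independent risks with different distributions in $\mathcal H^*$, superadditivity is known to fail. This paper determines by how much. For $n$ such risks, the sum of the VaRs is at most $h_n$ times the VaR of the sum, where $h_2=3/2$, $h_3=5/3$, $h_4=71/42,\ldots$ come from Sylvester's sequence and increase to $h_\infty=1.69103\ldots$. For each $n$, the constant is optimal at all confidence levels close enough to one. At level $1-p$, the best constant valid for all $n$ is $h_\infty-p\log_2\log(1/p)+O(p)$ as $p\to0$. We also find, for every $n$ and every level $\alpha$, the smallest level at which the VaR of the sum always dominates the sum of the VaRs at level $\alpha$. It increases to $2\alpha/(1+\alpha)$ as $n\to\infty$.

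**Keywords:** Infinite mean; Value-at-Risk; Diversification; First-order stochastic dominance; Sylvester's sequence

## 1 Introduction

Pooling independent losses can increase risk when their means are infinite. Ibragimov (2005) proved for positive stable laws, and Chen et al. (2025a) for infinite-mean Pareto laws, that independent and identically distributed (iid) losses satisfy
$$
\Big(\sum_{i=1}^n\theta_i\Big)X_1\le_{\rm st}\sum_{i=1}^n\theta_iX_i,\qquad \theta_1,\ldots,\theta_n\ge0. \tag{SD*}
$$
The relation was then extended to the class $\mathcal G$ (Chen and Shneer, 2026), to super-Cauchy laws (Müller, 2025), to the class $\mathcal V$ (Vincent, 2025), and to the class $\mathcal H^*$ (Arab et al., 2025; Chen et al., 2025b). Zeng et al. (2025) studied the hierarchy of these classes, in which $\mathcal H^*$ properly contains both $\mathcal V$ and $\mathcal G$.

With equal weights, (SD\*) says that Value-at-Risk is superadditive:
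$$
\sum_{i=1}^n\mathrm{VaR}_\alpha(X_i)\le \mathrm{VaR}_\alpha\Big(\sum_{i=1}^nX_i\Big),\qquad\alpha\in(0,1). \tag{VS}
$$
Zeng et al. (2025, Section 6) asked whether (VS) survives when the risks are independent but have different distributions in $\mathcal V$ or in $\mathcal H^*$. Mohammed (2025) gave a sufficient condition for (VS) that allows different marginals. Chen et al. (2026) proved (VS) for $\mathcal V$, for super-Cauchy risks and for certain risks in $\mathcal H^*$. Their Example 7 shows that it fails for $\mathcal H^*$ in general.

That counterexample does not say how much of (VS) remains true on $\mathcal H^*$. Nonnegativity alone gives (VS) with a factor $n$ on the right, and to our knowledge no sharp substitute has been found. One can repair (VS) either by inserting a constant or by raising the confidence level on the right. We find the optimal repair of each kind. All four results below concern independent risks in $\mathcal H^*$.

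- **First, we find the best level-free constant for every number of risks** (Theorem 4.1). Inequality (VS) holds with the factor
$$h_n=1+\tfrac12+\tfrac16+\tfrac1{42}+\tfrac1{1806}+\cdots\quad(n\text{ terms}).$$
No smaller factor works at all levels, even within $\mathcal G$. Thus pooling never saves more than the fraction $1-1/h_\infty\approx40.9\%$ of the stand-alone capital, and savings arbitrarily close to this occur. If at most $m$ of the risks lie outside $\mathcal V$, the factor $h_{m+1}$ suffices (Corollary 4.3).

- **Second, we find the best confidence level for every $n$ and $\alpha$** (Theorem 4.4). It is
$$\beta_n(\alpha)=\frac{2\alpha}{1+\alpha}\Big[1-\Big(\frac{1-\alpha}2\Big)^n\Big]. \tag{1.1}$$
For instance, the $99.5\%$ VaR of the sum is at least the sum of the $99\%$ VaRs, however many risks there are.

- **Third, we show that a large saving requires a dominant risk** (Proposition 4.5). The relative saving is at most the Herfindahl index of the stand-alone VaRs.

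- **Finally, we determine the effect of the level near one** (Theorem 5.1). At level $1-p$, the best factor valid for all $n$ is $h_\infty-p\log_2\log(1/p)+O(p)$.

The number $h_\infty$ is the harmonic constant of bin packing. The arithmetic lemma that produces it is classical (Baker and Coffman, 1981; Lee and Lee, 1985). For the first result, the new work is the reduction to that lemma at every confidence level and in every dimension, including levels at which no single-large-loss approximation is available.

Section 2 collects definitions and earlier results. Section 3 compares $\mathcal H^*$-distributed risks with discrete Pareto variables and introduces the extremal distributions. The first three results are proved in Section 4 and the fourth in Section 5. Section 6 states two remaining questions, and the Appendix proves the arithmetic lemma.

All risks are nonnegative and finite. We write $\mathbb N=\{1,2,\ldots\}$, $[n]=\{1,\ldots,n\}$ and $\overline F=1-F$. For $A\subseteq[n]$, let $x_A=\sum_{i\in A}x_i$. The relation $X\le_{\rm st}Y$ means that $\mathbb P(X>x)\le\mathbb P(Y>x)$ for all $x$. The Value-at-Risk is the left quantile $\mathrm{VaR}_\alpha(X)=\inf\{x:\mathbb P(X\le x)\ge\alpha\}$, so that
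$$
\mathrm{VaR}_\alpha(X)>x\iff\mathbb P(X>x)>1-\alpha. \tag{1.2}
$$
Given $X_1,\ldots,X_n$ and $\alpha\in(0,1)$, we abbreviate
$$
p=1-\alpha,\qquad S=\sum_{i=1}^nX_i,\qquad v=\mathrm{VaR}_\alpha(S),\qquad q_i=\mathrm{VaR}_\alpha(X_i),\qquad Q=\sum_{i=1}^nq_i .
$$

## 2 Preliminaries and known results

### 2.1 Definitions

**Definition 2.1.** Let $F$ be a non-degenerate distribution function on $[0,\infty)$. Then

- $F\in\mathcal V$ (*completely subscalable*) if $x\overline F(x)$ is nondecreasing on $[0,\infty)$;
- $F\in\mathcal H^*$ (*inverted subadditive*) if $\overline F(1/x)$ is subadditive on $(0,\infty)$;
- $F\in\mathcal G$ if $-\log F(1/x)$ is subadditive on $(0,\infty)$.

We use the same symbols for random variables with these distributions. Most of our bounds hold on a larger class.

**Definition 2.2.** A distribution function $F$ on $[0,\infty)$ belongs to $\mathcal K$ if
$$
\overline F(jx)\ge\overline F(x)/j,\qquad x>0,\ j\in\mathbb N .
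$$

In the terminology of Vincent (2025), $F$ is $1/j$-subscalable for every integer $j\ge2$. Subadditivity gives $\mathcal H^*\subset\mathcal K$, and all four classes are invariant under scaling. By (1.2), $X\in\mathcal K$ if and only if
$$
\mathrm{VaR}_{1-u/j}(X)\ge j\,\mathrm{VaR}_{1-u}(X),\qquad u\in(0,1),\ j\in\mathbb N .
$$
Indeed, both conditions say that $\overline F(x)>u$ implies $\overline F(jx)>u/j$ for $x>0$. Since VaR is additive for comonotonic risks, $\mathcal K$ is closed under comonotonic sums.

**Definition 2.3.** Let $R_n(\alpha)$ be the smallest constant $R$ such that $Q\le Rv$ for all independent $X_1,\ldots,X_n\in\mathcal H^*$. Let $R(\alpha)=\sup_nR_n(\alpha)$.

### 2.2 Known results on stochastic dominance

The order $\le_{\rm st}$ is equivalent to the ordering of VaR at all levels, and it is preserved by independent sums (Shaked and Shanthikumar, 2007, Section 1.A). The following three theorems are the closest earlier results. Only the third is used in a proof, namely that of Corollary 4.3.

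**Theorem 2.1** (Arab et al., 2025; Chen et al., 2025b). *Relation* (SD\*) *holds for iid risks in $\mathcal H^*$.*

**Theorem 2.2** (Vincent, 2025). *Let $X_i\sim F_i\in\mathcal V$ be independent, and let $\theta_1,\ldots,\theta_n>0$ sum to one. Then $\mathbb P(\sum_i\theta_iX_i>x)\ge\sum_i\theta_i\overline F_i(x)$ for all $x$.*

**Theorem 2.3** (Chen et al., 2026, Theorem 4). *Inequality* (VS) *holds for independent risks in $\mathcal V$.*

### 2.3 A known result on unit fractions

Define
$$
t_1=1,\qquad t_{j+1}=t_j(t_j+1),\qquad h_n=\sum_{j=1}^n\frac1{t_j},\qquad h_\infty=\lim_{n\to\infty} h_n=1.69103\ldots
$$
The numbers $t_j+1=2,3,7,43,\ldots$ form Sylvester's sequence. The recursion gives
$$
\sum_{i<j}\frac1{t_i+1}=1-\frac1{t_j},\qquad t_j^2\le t_{j+1}\le2t_j^2,\qquad \frac1{t_{j+1}}<h_\infty-h_j\le\frac2{t_{j+1}}. \tag{2.1}
$$
In particular, $\log_2\log t_j=j+O(1)$.

The next lemma is a form of the weighting argument of Baker and Coffman (1981) and Lee and Lee (1985). The Appendix proves the version we need.

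**Lemma 2.4.** *Let $2\le k_1\le\cdots\le k_n$ be integers with $\sigma=\sum_i1/k_i<1$, and put $K=\sum_i1/(k_i-1)$. Then:*

(i) *$K\le h_n$;*

(ii) *if $K>h_{m+1}$, then $n>m$ and $k_i=t_i+1$ for all $i\in[m]$;*

(iii) *$K\le h_\infty-(1-\sigma)$.*

## 3 Properties of $\mathcal H^*$-distributed risks

### 3.1 Comparison with discrete Pareto variables

For $r\in[0,1]$, write $Z\sim\mathrm{DP}(r)$ if $Z$ takes values in $\{0\}\cup\mathbb N$ and $\mathbb P(Z\ge j)=r/j$ for $j\in\mathbb N$. Thus
$$
\mathbb P(Z=0)=1-r,\qquad\mathbb P(Z=1)=\mathbb P(Z\ge2)=r/2 .
$$

**Lemma 3.1.** *If $X\in\mathcal K$, $x>0$ and $\mathbb P(X>x)\ge r$, then $xZ\le_{\rm st}X$ for $Z\sim\mathrm{DP}(r)$. Consequently, if $X_1,\ldots,X_n\in\mathcal K$ are independent and $0<x_i<q_i$ for all $i$, then there is $r\in(p,1)$ such that*
$$
\sum_{i=1}^nx_iZ_i\le_{\rm st}S,\qquad Z_1,\ldots,Z_n\text{ iid }\mathrm{DP}(r).
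$$

*Proof.* For $y\ge0$, let $j=\lfloor y/x\rfloor+1$. Then $\mathbb P(xZ>y)=r/j\le\mathbb P(X>jx)\le\mathbb P(X>y)$. The second statement follows because $\min_i\mathbb P(X_i>x_i)>p$ by (1.2). $\square$

**Lemma 3.2.** *Let $Z_i\sim\mathrm{DP}(r_i)$ be independent, and let $x_1,\ldots,x_n,y>0$. If $0\le w_i\le x_i/(y+x_i)$ for all $i$ and $\sum_iw_i\le1$, then*
$$
\mathbb P\Big(\sum_{i=1}^nx_iZ_i>y\Big)\ge\sum_{i=1}^nw_ir_i .
$$
*In particular, if all $r_i$ equal $r$, then*
$$
\mathbb P\Big(\sum_{i=1}^nx_iZ_i>y\Big)\ge r\min\Big\{1,\sum_{i=1}^n\frac{x_i}{y+x_i}\Big\}. \tag{3.1}
$$

*Proof.* Condition on $A=\{i:Z_i\ge1\}$. Since $\mathbb E[w_A]=\sum_iw_ir_i$, it suffices to show that the conditional probability is at least $w_A$. This is clear if $A=\emptyset$ or $x_A>y$. Otherwise, put $d=y-x_A\ge0$.

Given $A$, the variables $Z_i$, $i\in A$, are iid $\mathrm{DP}(1)$. For $i\in A$ and $z\ge1$,
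$$
\mathbb P(Z_i\le z\mid A)=\frac{\lfloor z\rfloor}{\lfloor z\rfloor+1}\le\Big(1+\frac1z\Big)^{-1}.
$$
The event $\sum_ix_iZ_i\le y$ forces $Z_i\le(d+x_i)/x_i$ for every $i\in A$. Its conditional probability is therefore at most
$$
\prod_{i\in A}\Big(1+\frac{x_i}{d+x_i}\Big)^{-1}\le\frac1{1+b},\qquad\text{where } b=\sum_{i\in A}\frac{x_i}{d+x_i}.
$$
The complementary probability is at least $g(b)$, where $g(u)=u/(1+u)$. Since $g$ is concave,
$$
g(b)=g\Big(\sum_{i\in A}\frac{x_i}{x_A}\cdot\frac{x_A}{d+x_i}\Big)\ge\sum_{i\in A}\frac{x_i}{x_A}\,g\Big(\frac{x_A}{d+x_i}\Big)=\sum_{i\in A}\frac{x_i}{y+x_i}\ge w_A. \qquad\square
$$

The function $\beta_n$ in (1.1) is continuous and strictly increasing on $(0,1)$. It also increases with $n$, and
$$
\beta_1(a)=a,\qquad\beta_{n+1}(a)=a+\frac{1-a}2\,\beta_n(a). \tag{3.2}
$$

**Lemma 3.3.** *Let $Z_1,\ldots,Z_n$ be iid $\mathrm{DP}(r)$ with $r\in(0,1)$, and let $x_1,\ldots,x_n>0$. Then*
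$$
\mathbb P\Big(\sum_{i=1}^nx_iZ_i<\sum_{i=1}^nx_i\Big)\le\beta_n(1-r)\le\frac{2(1-r)}{2-r}.
$$

*Proof.* Let $N=\{i:Z_i=0\}$, $A=\{i:Z_i\ge2\}$ and $J=N\cup A$. The event in question is
$$
\sum_{i\in A}x_i(Z_i-1)<x_N ,
$$
which is impossible if $N=\emptyset$. If $N\ne\emptyset$, it forces $Z_i\le1+x_N/x_i$ for all $i\in A$. For $z\ge1$,
$$
\mathbb P(Z_i>z\mid Z_i\ge2)=\frac2{\lfloor z\rfloor+1}\ge\frac1z .
$$
Hence the conditional probability of the event, given $(N,A)$, is at most
$$
\prod_{i\in A}\Big(1+\frac{x_i}{x_N}\Big)^{-1}\le\frac{x_N}{x_N+x_A}=\frac{x_N}{x_J}.
$$
Given $J\neq\emptyset$, each element of $J$ belongs to $N$ with probability $\gamma=2(1-r)/(2-r)$, so $\mathbb E[x_N/x_J\mid J]=\gamma$. The unconditional probability is thus at most
$$
\gamma\,\mathbb P(J\ne\emptyset)=\gamma\,[1-(r/2)^n]=\beta_n(1-r).\qquad\square
$$

The next lemma turns a tail inequality into a constraint on unit fractions.

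**Lemma 3.4.** *Let $Z_1,\ldots,Z_n$ be iid $\mathrm{DP}(r)$ with $r\in(0,1)$. Suppose that $x_1,\ldots,x_n>0$ satisfy*
$$
\sum_{i=1}^nx_i>\frac32\qquad\text{and}\qquad\mathbb P\Big(\sum_{i=1}^nx_iZ_i>1\Big)<r. \tag{3.3}
$$
*Then $r<1/2$. Moreover, $\sum_i1/k_i<1$ for any integers $k_i$ with $k_ix_i>1$.*

*Proof.* Assume $x_1\ge\cdots\ge x_n$. Each of the following cases contradicts the second inequality in (3.3).

- If $x_1>1$, the probability is at least $\mathbb P(Z_1\ge1)=r$. Excluding this case also gives $n\ge2$.
- If $x_2>1/2$, it is at least $\mathbb P(Z_1+Z_2\ge2)=r^2+2(1-r)(r/2)=r$.
- If $x_1\le1/2$, then $\sum_ix_i/(1+x_i)\ge\frac23\sum_ix_i>1$, so it is at least $r$ by (3.1).

Therefore $x_2\le1/2<x_1\le1$, and $n\ge3$. Put
$$
\delta=1-x_1\in[0,\tfrac12),\qquad T=\sum_{i\ge2}x_iZ_i,\qquad s=\sum_{i\ge2}x_i>\tfrac12+\delta .
$$
Conditioning on $Z_1$ gives
$$
\mathbb P(x_1Z_1+T>1)=(1-r)\,\mathbb P(T>1)+\frac r2\,\mathbb P(T>\delta)+\frac r2 .
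$$
So the second inequality in (3.3) reads
$$
(1-r)\,\mathbb P(T>1)<\frac r2\,\mathbb P(T\le\delta). \tag{3.4}
$$

Suppose that $x_2\le\delta$. Then $\delta>0$, and
$$
\sum_{i\ge2}\frac{x_i}{1+x_i}\ge\frac s{1+\delta}\ge\frac12,\qquad\sum_{i\ge2}\frac{x_i}{\delta+x_i}\ge\frac s{2\delta}\ge1 .
$$
By (3.1), $\mathbb P(T>1)\ge r/2$ and $\mathbb P(T\le\delta)\le1-r$. This contradicts (3.4).

Hence $x_2>\delta$. The event $T\le\delta$ now forces both $Z_2=0$ and
$$
\sum_{i\ge3}x_iZ_i\le\delta<s-x_2=\sum_{i\ge3}x_i .
$$
By Lemma 3.3, $\mathbb P(T\le\delta)\le2(1-r)^2/(2-r)$. Substituting in (3.4) yields
$$
\mathbb P(T>1)<\frac{r(1-r)}{2-r}\le\frac r{2+r}. \tag{3.5}
$$

We compare (3.5) with two lower bounds. First, $\sum_{i\ge2}x_i/(1+x_i)\ge2s/3\ge1/3$, so (3.1) gives $\mathbb P(T>1)\ge r/3$. Thus $(1-r)/(2-r)>1/3$, that is, $r<1/2$.

Second, let $\kappa=\sum_{i\ge2}1/k_i$. Since $\mathbb P(x_iZ_i>1)\ge r/k_i$,
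$$
\mathbb P(T>1)\ge1-\prod_{i\ge2}\Big(1-\frac r{k_i}\Big)\ge1-e^{-r\kappa}\ge\frac{r\kappa}{1+r\kappa}.
$$
By (3.5), $\kappa<1/2$. Finally, $x_1\le1$ gives $k_1\ge2$, so $\sum_i1/k_i<1$. $\square$

### 3.2 Staircase distributions

The sharpness results are built from the following family.

**Example 3.5.** For $\varepsilon\in(0,1)$ and $u\ge0$, let
$$
\phi_\varepsilon(u)=\min_{j\in\{0\}\cup\mathbb N}\Big\{j+\frac{(u-j)_+}\varepsilon\Big\}=\lfloor u\rfloor+\min\Big\{1,\frac{u-\lfloor u\rfloor}\varepsilon\Big\}.
$$
This is the mixed-integer rounding function of integer programming, which goes back to Gomory (1960). It is continuous and nondecreasing. It is subadditive because $(u+u'-j-j')_+\le(u-j)_++(u'-j')_+$.

For an integer $k\ge2$ and $r\in(0,1)$, define the distribution $\mathrm{St}(k,r,\varepsilon)$ on $[0,\infty)$ by
$$
\overline F(x)=r\min\Big\{1,\frac{\phi_\varepsilon(1/x)}k\Big\},\qquad x>0 .
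$$
Capping a nonnegative subadditive function preserves subadditivity, so $F\in\mathcal H^*$. The distribution has an atom at zero, is continuous elsewhere, and has an exact Pareto tail beyond $1/\varepsilon$. If $X\sim\mathrm{St}(k,r,\varepsilon)$, then
$$
\mathbb P(X>0)=\mathbb P\Big(X>\frac1{k-1+\varepsilon}\Big)=r,\qquad\mathbb P(X>1)=\mathbb P\Big(\frac12<X\le1\Big)=\frac rk. \tag{3.6}
$$
In particular,
$$
\mathrm{VaR}_\alpha(X)>\frac1{k-1+\varepsilon}\qquad\text{whenever }r>p. \tag{3.7}
$$

## 4 Value-at-Risk of heterogeneous portfolios

Deleting a risk with $q_i=0$ leaves $Q$ unchanged and does not increase $S$. Also, $h_n$ and $\beta_n(\alpha)$ increase with $n$. When proving an upper bound on $Q$, we may therefore assume that $0<q_i\le v$ for all $i$.

### 4.1 The optimal constant

**Theorem 4.1.** *Let $X_1,\ldots,X_n$ be independent risks in $\mathcal H^*$, or more generally in $\mathcal K$. Then*
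$$
\sum_{i=1}^n\mathrm{VaR}_\alpha(X_i)\le h_n\,\mathrm{VaR}_\alpha\Big(\sum_{i=1}^nX_i\Big),\qquad\alpha\in(0,1). \tag{4.1}
$$
*Furthermore, for $n\ge2$:*

(i) *$R_n(\alpha)=h_n$ whenever $(n-2)\,[(n-2)t_{n+1}+1]\,(1-\alpha)<1$;*

(ii) *$R_n(\alpha)=3/2$ whenever $\alpha\le1/2$.*

For example, $R_2(\alpha)=3/2$ at every level, and $R_3(\alpha)=5/3$ for $\alpha>42/43$.

*Proof.* The case $n=1$ is trivial, and $h_n\ge3/2$ for $n\ge2$. So suppose that $Q>3v/2$, and rescale so that $v=1$. Let $k_i=\lfloor1/q_i\rfloor+1\ge2$. Then
$$
\frac1{k_i}<q_i\le\frac1{k_i-1}.
$$
Choose $x_i\in(1/k_i,q_i)$ with $\sum_ix_i>3/2$. With $r$ and $Z_i$ as in Lemma 3.1,
$$
\mathbb P\Big(\sum_ix_iZ_i>1\Big)\le\mathbb P(S>1)\le p<r .
$$
Lemma 3.4 gives $p<r<1/2$ and $\sum_i1/k_i<1$. We have shown that
$$
Q>\frac32v\quad\Longrightarrow\quad\alpha>\frac12\ \text{ and }\ \sum_{i=1}^n\frac1{\lfloor v/q_i\rfloor+1}<1. \tag{4.2}
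$$
By Lemma 2.4(i), $Q\le\sum_i1/(k_i-1)\le h_n$. This proves (4.1). Implication (4.2) also gives $R_n(\alpha)\le3/2$ for $\alpha\le1/2$.

(i) Take independent $X_i\sim\mathrm{St}(t_i+1,r,\varepsilon)$. Put $m=n-2$ and $\tau=1/t_{n+1}$. We have $S\le1$ if all risks vanish, or if exactly one is nonzero and it is at most $1$. By (3.6) and (2.1),
$$
\mathbb P(S\le1)\ge(1-r)^n+(1-r)^{n-1}r(n-1+\tau)=(1-r)^{m+1}[1+(m+\tau)r].
$$
At $r=p$, the right side is at least
$$
\alpha(1-mp)[1+(m+\tau)p]=\alpha\,[1+\tau p-m(m+\tau)p^2].
$$
This exceeds $\alpha$ under the stated condition. Hence, for some $r>p$, we have $\mathbb P(S\le1)>\alpha$ for every $\varepsilon$, and so $v\le1$. By (3.7), $Q>\sum_i1/(t_i+\varepsilon)$. Letting $\varepsilon\downarrow0$ gives $R_n(\alpha)\ge h_n$.

(ii) Start from the two-risk example in (i), which is available at every level. Add $n-2$ independent staircase risks that are nonzero with sufficiently small probability. The strict inequality $\mathbb P(S\le1)>\alpha$ persists, so $R_n(\alpha)\ge3/2$. $\square$

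**Remark 4.2** (*The class $\mathcal G$*). The constant $h_n$ cannot be lowered on $\mathcal G$. Take independent risks with distribution functions
$$
G_i(x)=(1-r)^{\min\{1,\ \phi_\varepsilon(1/x)/(t_i+1)\}},\qquad x>0,
$$
where $r=p+p^2$. They belong to $\mathcal G$, are nonzero with probability $r$, and have $q_i>1/(t_i+\varepsilon)$. For fixed $n$ and small $p$, uniformly in $\varepsilon$,
$$
\mathbb P(S>1)\le\sum_{i=1}^n\overline G_i(1)+\binom n2r^2=\Big(1-\frac1{t_{n+1}}\Big)p+O(p^2)<p .
$$
Thus $v\le1$, while $\sum_i1/(t_i+\varepsilon)\to h_n$ as $\varepsilon\downarrow0$.

Any number of $\mathcal V$-distributed risks counts as a single risk in Theorem 4.1. The case $m=0$ of the next result is Theorem 2.3.

**Corollary 4.3.** *Let $X_1,\ldots,X_n\in\mathcal H^*$ be independent, and suppose that at most $m<n$ of them lie outside $\mathcal V$. Then (4.1) holds with $h_{m+1}$ in place of $h_n$. No smaller constant is valid for all such risks and all $\alpha$.*

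*Proof.* Let $Y$ be a comonotonic sum of copies of the risks in $\mathcal V$, taken independent of the other risks. Then $Y\in\mathcal K$, and $\mathrm{VaR}_\alpha(Y)$ is the sum of the corresponding $q_i$. By Theorem 2.3, replacing those risks by $Y$ makes $S$ stochastically smaller. Now apply (4.1) to at most $m+1$ risks.

For optimality, fix $c\in(0,1/t_{m+1})$ and let $r=p+p^2$. Take $X_i\sim\mathrm{St}(t_i+1,r,\varepsilon)$ for $i\le m$. Let $X_{m+1}\in\mathcal V$ have survival function $r\min\{1,c/x\}$. For small $p$,
$$
\mathbb P\Big(\sum_{i=1}^{m+1}X_i>1\Big)\le r\Big(1-\frac1{t_{m+1}}+c\Big)+\binom{m+1}2r^2<p .
$$
This persists after adding $n-m-1$ risks in $\mathcal V$ that are nonzero with sufficiently small probability. Hence $v\le1$ and $Q>c+\sum_{i\le m}1/(t_i+\varepsilon)$. Let $\varepsilon\downarrow0$ and $c\uparrow1/t_{m+1}$. $\square$

### 4.2 The optimal confidence level

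**Theorem 4.4.** *Let $n\in\mathbb N$ and $\alpha\in(0,1)$. For independent risks $X_1,\ldots,X_n$ in $\mathcal H^*$, or more generally in $\mathcal K$,*
$$
\sum_{i=1}^n\mathrm{VaR}_\alpha(X_i)\le\mathrm{VaR}_{\beta_n(\alpha)}\Big(\sum_{i=1}^nX_i\Big). \tag{4.3}
$$
*For every $b\in(0,\beta_n(\alpha))$, there are independent $X_1,\ldots,X_n\in\mathcal H^*$ for which (4.3) fails with $b$ in place of $\beta_n(\alpha)$.*

*Proof.* Suppose that $y=\mathrm{VaR}_{\beta_n(\alpha)}(S)<Q$. Choose $x_i\in(0,q_i)$ with $\sum_ix_i>y$. By Lemmas 3.1 and 3.3, for some $r>p$,
$$
\beta_n(\alpha)\le\mathbb P(S\le y)\le\mathbb P\Big(\sum_ix_iZ_i<\sum_ix_i\Big)\le\beta_n(1-r)<\beta_n(\alpha).
$$
This contradiction proves (4.3).

For optimality we place the risks on widely separated scales. Müller (2026) used such a separation for two discrete risks. Fix $r\in(0,1)$. We claim that, for every $n$ and every $b<\beta_n(1-r)$, there are independent $X_1,\ldots,X_n\in\mathcal H^*$ and numbers $x_i>0$, $y\ge0$ such that
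$$
\mathbb P(X_i>x_i)=r\ \ (i\in[n]),\qquad y<\sum_{i=1}^nx_i,\qquad\mathbb P(S\le y)>b. \tag{4.4}
$$
For $n=1$, take $X_1\sim\mathrm{St}(2,r,\varepsilon)$, $x_1=1/(1+\varepsilon)$ and $y=0$.

Assume the claim for $n$, and let $b<\beta_{n+1}(1-r)$. By (3.2), we can choose $n$ risks satisfying the first two conditions in (4.4) and
$$
1-r+\frac r2\,\mathbb P(S\le y)>b .
$$
Let $X_{n+1}=M\xi$, where $M>0$ and $\xi\sim\mathrm{St}(2,r,\varepsilon)$ is independent of these risks. Put $x_{n+1}=M/(1+\varepsilon)$ and $y'=M+y$. Since $\mathbb P(\xi=0)=1-r$ and $\mathbb P(0<\xi\le1)=r/2$,
$$
\mathbb P(S+X_{n+1}\le y')\ge(1-r)\,\mathbb P(S\le M)+\frac r2\,\mathbb P(S\le y).
$$
The right side does not depend on $\varepsilon$ and exceeds $b$ for large $M$. Fix such an $M$, and then take $\varepsilon$ so small that $y'<\sum_{i=1}^{n+1}x_i$. This completes the induction.

Given $b\in(0,\beta_n(\alpha))$, choose $r>p$ with $b<\beta_n(1-r)$. Then (4.4) gives $\mathrm{VaR}_b(S)\le y<\sum_ix_i<Q$. $\square$

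### 4.3 Portfolios without a dominant risk

In the examples for Theorem 4.1(i), one risk accounts for more than half of $Q$ when $\varepsilon$ is small. When all shares $q_i/Q$ are small, (VS) nearly holds. Similarly, Theorem 2.2 nearly holds when all weights are small.

**Proposition 4.5.** *Let $X_i\sim F_i$, $i\in[n]$, be independent risks in $\mathcal H^*$, or more generally in $\mathcal K$.*

(i) *If $Q>0$ and $H=\sum_i(q_i/Q)^2$ is the Herfindahl index of the stand-alone VaRs, then $1-v/Q\le H$. For no $c<1$ does $1-v/Q\le cH$ hold on $\mathcal H^*$ for all $n$ and $\alpha$.*

(ii) *If $\theta_1,\ldots,\theta_n>0$ sum to one, then*
$$
\mathbb P\Big(\sum_{i=1}^n\theta_iX_i>x\Big)\ge\sum_{i=1}^n\frac{\theta_i}{1+\theta_i}\,\overline F_i(x),\qquad x>0 .
$$

*Proof.* (i) Suppose that $\sum_iq_i/(v+q_i)>1$. Then we can choose $x_i\in(0,q_i)$ with $\sum_ix_i/(v+x_i)\ge1$. Lemma 3.1 and (3.1) give $\mathbb P(S>v)\ge r>p$, which contradicts (1.2). Hence, by Jensen's inequality,
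$$
1\ge\sum_{i=1}^n\frac{q_i}{v+q_i}=Q\sum_{i=1}^n\frac{q_i}Q\cdot\frac1{v+q_i}\ge\frac Q{v+QH}.
$$
This is the stated bound.

For optimality, take $m+1$ independent risks $X_i\sim\mathrm{St}(k_i,r,\varepsilon)$ with $k_1=\cdots=k_m=m+1$, $k_{m+1}=m+2$ and $r=p+p^2$. Since $\sum_i1/k_i<1$, for small $p$ we have
$$
\mathbb P(S>1)\le r\sum_i\frac1{k_i}+\binom{m+1}2r^2<p,\qquad \mathbb P\Big(X_i>\frac1{k_i-1}\Big)=r\Big(1-\frac1{k_i}\Big)<p .
$$
Thus $v\le1$ and $1/(k_i-1+\varepsilon)<q_i\le1/(k_i-1)$. As $\varepsilon\downarrow0$, we get $1-v/Q\ge1-1/Q\to1/(m+2)$. Also $H\le\max_iq_i/Q\le1/m$ for small $\varepsilon$. Therefore $c\ge m/(m+2)$ for every $m$.

(ii) By Lemma 3.1, $xZ_i\le_{\rm st}X_i$ for $Z_i\sim\mathrm{DP}(\overline F_i(x))$. Apply Lemma 3.2 with $x_i=\theta_i$, $y=1$ and $w_i=\theta_i/(1+\theta_i)$. $\square$

## 5 High confidence levels

The condition on the level in Theorem 4.1(i) becomes more restrictive as $n$ grows. At a fixed level, two effects compete. Each further term of Sylvester's sequence increases $Q$, but each further risk can push a loss just below $v$ above $v$. The next theorem gives the resulting balance.

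**Theorem 5.1.** *As $p\downarrow0$,*
$$
R(1-p)=h_\infty-p\log_2\log\frac1p+O(p).
$$

*Proof.* Put $L=\log_2\log(1/p)$. Throughout, $p$ is smaller than an absolute constant, and all implied constants are absolute.

*Lower bound.* Let $m$ be the largest index with $t_m\le p^{-1/4}$. Put $t=t_{m+1}$ and $n=m+2$. By (2.1),
$$
p^{-1/4}<t\le2p^{-1/2},\qquad n=L+O(1).
$$
Hence $c=1/t-np$ is positive. Define $k_i=t_i+1$ for $i\le m$, and
$$
k_{m+1}=\lfloor1/c\rfloor+1,\qquad c'=c-\frac1{k_{m+1}}>0,\qquad k_{m+2}=\lfloor1/c'\rfloor+1 .
$$
Then $\sigma=\sum_i1/k_i<1-1/t+c=1-np$.

Take independent $X_i\sim\mathrm{St}(k_i,r,\varepsilon)$. If $S>1$, then one of the following occurs:

- some risk exceeds $1$;
- some risk lies in $(1/2,1]$ and another is nonzero;
- at least three risks are nonzero.

By (3.6),
$$
\mathbb P(S>1)\le r\sigma+(n-1)r^2\sigma+n^3r^3 .
$$
At $r=p$, the right side is at most $p-p^2+n^3p^3<p$. So for some $r>p$ we have $v\le1$ for every $\varepsilon$. Letting $\varepsilon\downarrow0$ in (3.7) gives $R(1-p)\ge\sum_i1/(k_i-1)$.

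Let $\psi(u)=u+u^2/(1+u)$. Since $k_{m+2}-1\le1/c'$ and $k_{m+1}-1\le1/c$,
$$
\frac1{k_{m+1}-1}+\frac1{k_{m+2}-1}\ge c+\frac1{k_{m+1}(k_{m+1}-1)}\ge\psi(c).
$$
Now $\psi(1/t)=1/t_{m+1}+1/t_{m+2}$ and $\psi'(u)\le1+2u$. Also, $h_\infty-h_{m+2}\le2/t_{m+3}\le2/t^4\le2p$. Therefore
$$
R(1-p)\ge h_m+\psi(c)\ge h_{m+2}-np\Big(1+\frac2t\Big)\ge h_\infty-pL-O(p).
$$

*Upper bound.* Let $X_1,\ldots,X_n\in\mathcal H^*$ be independent, with $n$ arbitrary, $v=1$ and $q_1\ge\cdots\ge q_n>0$. We must show that $Q\le h_\infty-pL+O(p)$, so we may assume that $Q\ge h_\infty-pL>3/2$. Let $k_i=\lfloor1/q_i\rfloor+1$. By (4.2), $\sigma=\sum_i1/k_i<1$. Since $Q\le\sum_i1/(k_i-1)$, Lemma 2.4(iii) shows that it suffices to prove
$$
1-\sigma\ge pL-O(p). \tag{5.1}
$$

*Step 1: the largest quantiles are nearly determined.* Let $m$ now be the largest index with $t_{m+2}\le p^{-1/2}$. Then $m=L+O(1)$ and $t_{m+1}\le p^{-1/4}$. By (2.1), $h_\infty-h_{m+1}>p^{1/2}>pL$, so $Q>h_{m+1}$. Lemma 2.4(ii) gives $n>m$ and $k_i=t_i+1$ for $i\le m$.

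The differences $1/(k_i-1)-q_i$ are nonnegative, and their sum is at most $h_\infty-Q\le pL$. Thus $q_i\ge1/t_i-pL$ for $i\le m$. Put $\delta=p^{1/2}$. For $i\le m$,
$$
\frac1{t_i}-\frac1{t_i+\delta}\ge\frac\delta{t_{m+1}}\ge p^{3/4}>pL ,
$$
and therefore
$$
q_i>\frac1{t_i+\delta}\ge\frac1{t_{m+1}}>\delta. \tag{5.2}
$$

*Step 2: consequences of subadditivity.* Let $\eta_i(u)=\mathbb P(X_i>1/u)$, which is nondecreasing and subadditive. Put $a_i=\eta_i(1)$ and $b_i=\eta_i(1+\delta)$. Since $q_i>1/k_i$, we have $p<\eta_i(k_i)\le k_ia_i$. Hence
$$
\frac p{k_i}\le a_i\le b_i\le\eta_i(2)\le2a_i,\qquad i\in[n]. \tag{5.3}
$$
For $i\le m$, (5.2) gives $p<\eta_i(t_i+\delta)\le(t_i-1)a_i+b_i$, so that
$$
b_i-a_i\ge p-t_ia_i. \tag{5.4}
$$

*Step 3: events on which $S>1$.* For $i>m$, let $E_i=\{X_i>1\}$. For $i\le m$, let
$$
D_i=\bigcup_{j\in[m]\setminus\{i\}}\{X_j>\delta\},\qquad E_i=\{X_i>1\}\cup\Big(\Big\{X_i>\frac1{1+\delta}\Big\}\cap D_i\Big).
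$$
Since $1/(1+\delta)+\delta\ge1$, every $E_i$ is contained in $\{S>1\}$.

The event $D_i$ is independent of $X_i$. By (5.2), its probability is at least $\rho=1-(1-p)^{m-1}$. For $i\le m$ we have $\rho t_i\le mp^{3/4}\le1$. Using (5.4) and then (5.3),
$$
\mathbb P(E_i)\ge a_i+\rho(b_i-a_i)\ge\rho p+(1-\rho t_i)a_i\ge\rho p+\frac{(1-\rho t_i)p}{t_i+1}=\frac{(1+\rho)p}{k_i}.
$$
For $i>m$ we have $\mathbb P(E_i)\ge p/k_i$. Summing and using (2.1),
$$
\sum_{i=1}^n\mathbb P(E_i)\ge p\sigma+p\rho\Big(1-\frac1{t_{m+1}}\Big).
$$

Next, $1-p\le\mathbb P(S\le1)\le\prod_i(1-a_i)$, so $\sum_ia_i\le-\log(1-p)\le2p$. Since $E_i\subseteq\{X_i>1/(1+\delta)\}$, independence and (5.3) give
$$
\sum_{i<j}\mathbb P(E_i\cap E_j)\le\sum_{i<j}b_ib_j\le2\Big(\sum_ia_i\Big)^2\le8p^2 .
$$
By Bonferroni's inequality,
$$
p\ge\mathbb P(S>1)\ge p\sigma+p\rho\Big(1-\frac1{t_{m+1}}\Big)-8p^2 .
$$
Finally, $\rho\ge(m-1)p-m^2p^2\ge pL-O(p)$ and $\rho/t_{m+1}\le mp/t_{m+1}\le p$. Dividing the last display by $p$ gives (5.1). $\square$

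## 6 Discussions

The optimal level $\beta_n(\alpha)$ is determined for all $n$ and $\alpha$. The optimal constant $R_n(\alpha)$ is determined for $n=2$, for $\alpha\le1/2$, and for $\alpha$ close to one. For $n\ge3$, its exact value at the remaining levels is open. We do not know the largest level at which $R(\alpha)$ still equals $3/2$.

A finer question is which vectors $(q_1,\ldots,q_n,v)$ with positive entries can occur. By (4.2), independent risks in $\mathcal H^*$ satisfy
$$
\sum_{i=1}^n\frac1{\lfloor v/q_i\rfloor+1}<1 \tag{6.1}
$$
whenever $Q>3v/2$. For independent risks in $\mathcal G$, this restriction is unnecessary. Indeed, with $k_i=\lfloor v/q_i\rfloor+1$,
$$
\alpha\le\mathbb P(S\le v)\le\prod_iF_i(v)\le\prod_iF_i(v/k_i)^{1/k_i}<\alpha^{\sum_i1/k_i}.
$$
Whether (6.1) holds on all of $\mathcal H^*$ is open. A positive answer would imply that $Q\le v$ whenever every share $q_i/Q$ is a unit fraction.

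## Appendix: Proof of Lemma 2.4

If $k_i=t_i+1$ for all $i\in[n]$, then $K=h_n$, and (i) and (ii) are clear. Otherwise, let $j$ be the first index with $k_j\ne t_j+1$. By (2.1),
$$
\sum_{i\ge j}\frac1{k_i}<\frac1{t_j}.
$$
Thus $k_j>t_j$, and so $k_i\ge k_j\ge t_j+2$ for all $i\ge j$. It follows that
$$
\sum_{i\ge j}\frac1{k_i-1}\le\frac{t_j+2}{t_j+1}\sum_{i\ge j}\frac1{k_i}<\frac{t_j+2}{t_j(t_j+1)}=\frac1{t_j}+\frac1{t_{j+1}}.
$$
Hence $K<h_{j+1}$.

(i) If $j<n$, then $K<h_{j+1}\le h_n$. If $j=n$, then $1/(k_n-1)<1/t_n$, and again $K<h_n$.

(ii) If $K>h_{m+1}$, then $n>m$ by (i), and $K<h_{j+1}$ forces $j>m$.

(iii) For a large integer $k\ge k_n$, append $N=\lceil k(1-\sigma)\rceil-1$ copies of $k$ to the list. The reciprocals still sum to less than one, so (i) gives $K+N/(k-1)\le h_\infty$. Now let $k\to\infty$. $\square$
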